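# A Short Proof of the Complexity Results for Bipolar Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Karamlou, Čyras and Toni classified the complexity of six reasoning problems in finite bipolar Assumption-Based Argumentation (ABA), under admissible, preferred and set-stable semantics. We derive the whole classification from two short lemmas. The first shows that a largest closed set exists among those that a given set does not attack. This yields linear-time verification of admissible and set-stable extensions, and hence all the upper bounds. The second describes the extensions of a framework whose only assumptions are the literals and clauses of a formula. This one framework yields all the lower bounds, including the one for enumeration, which assumes $\mathsf P\neq\mathsf{NP}$ as in the original result. No complexity result about argumentation is assumed.

## 1 Introduction

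Bipolar argumentation models debates in which arguments can support as well as attack one another. Support has several competing interpretations, and Čyras, Schulz and Toni [3] captured a number of them in one formalism, *bipolar ABA*. The cost of reasoning in bipolar ABA therefore bears on all of these interpretations.

Karamlou, Čyras and Toni [11] determined this cost for existence, non-empty existence, verification, credulous and sceptical acceptance, and enumeration. In each case it is the same as in abstract argumentation frameworks (AFs) [6]. Their upper bounds are built from subroutines for derivability, closure, conflict-freeness and minimal attacks. Their lower bounds are imported through a translation from AFs, so a complete proof must also include the hardness proofs for AFs [5, 7, 10, 12]. Later treatments of closely related classes pass through an instantiation as bipolar argumentation frameworks [14, 15].

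In this paper we give a direct proof of the classification, with two simplifications.

- For the upper bounds, we replace the quantification over closed attacking sets by a test on one set, which a graph search finds. The same set decides set-stability.
- For the lower bounds, we let the clauses of a formula attack its existential literals directly. This removes the auxiliary arguments of the usual reductions, and one construction then serves every problem and every semantics.

The only hardness results we use are those for satisfiability and for $\forall\exists$-satisfiability.

Section 2 fixes the definitions. Section 3 states and proves the classification. Section 4 traces the origins of the ideas and compares the proof with earlier ones, and Section 5 concludes.

## 2 Background

### 2.1 Argumentation

We follow [1, 3, 11]. A *bipolar ABA framework* is a tuple $\mathcal F=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$, where:

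- $\mathcal L$ is a set of sentences, and $\mathcal A\subseteq\mathcal L$ is a non-empty set of *assumptions*;
- each $\alpha\in\mathcal A$ has a *contrary* $\overline\alpha\in\mathcal L$;
- $\mathcal R$ is a set of *rules* $s\leftarrow\alpha$, whose body $\alpha$ is an assumption and whose head $s$ is an assumption or a contrary.

All frameworks are finite and given explicitly.

In ABA a deduction is a finite tree of rule applications. Here every body is a single assumption, so the tree is a path. Accordingly, let the *rule graph* have vertex set $\mathcal L$ and an edge from $\alpha$ to $s$ for each rule $s\leftarrow\alpha$. A set $E\subseteq\mathcal A$ *derives* $s$ iff $s$ is reachable from a member of $E$, possibly by a path of length zero.

For $E,B\subseteq\mathcal A$:

- the *closure* $Cl(E)$ is the set of assumptions that $E$ derives, and $E$ is *closed* iff $Cl(E)=E$;
- $E$ *attacks* $B$ iff it derives $\overline\beta$ for some $\beta\in B$, and $E$ is *conflict-free* iff it does not attack itself;
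- $E$ *defends itself* iff it attacks every closed set that attacks $E$.

We drop the braces around singletons. A framework is *flat* iff all its sets of assumptions are closed. A set $E\subseteq\mathcal A$ is an *extension* under the following semantics:

- *admissible* (adm) iff it is closed, conflict-free and defends itself;
- *preferred* (prf) iff it is $\subseteq$-maximal among the admissible sets;
- *set-stable* (set-stb) iff it is closed, conflict-free and attacks $Cl(\alpha)$ for every $\alpha\in\mathcal A\setminus E$.

The empty set derives nothing and is attacked by nothing, so it is admissible. By finiteness, every admissible set is contained in a preferred one.

### 2.2 Elements of Complexity

**Enumeration.** An enumeration problem is in $\mathsf{OutputP}$ iff some algorithm lists the solutions of every instance in time polynomial in $n+k$, where $n$ is the size of the instance and $k$ is its number of solutions. Otherwise it is in $\mathsf{nOP}$. Running times refer to a RAM, with the usual convention that Turing machines simulate it with polynomial overhead.

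**Problems of interest.** For a semantics $\sigma$ and an input framework $\mathcal F$, the problems are:

1. $\mathbf{EX}_\sigma$: is there a $\sigma$ extension?
2. $\mathbf{NE}_\sigma$: is there a non-empty one?
3. $\mathbf{VER}_\sigma$: is a given $E\subseteq\mathcal A$ a $\sigma$ extension?
4. $\mathbf{CA}_\sigma$: does some $\sigma$ extension derive a given $s\in\mathcal L$?
5. $\mathbf{SA}_\sigma$: does every $\sigma$ extension derive a given $s\in\mathcal L$?
6. $\mathbf{EE}_\sigma$: list all $\sigma$ extensions.

**Quantified formulas.** Let $\Phi=\forall Y\,\exists Z\,\varphi$, where $Y$ and $Z$ are disjoint sets of variables and $\varphi$ is a CNF formula over $Y\cup Z$, viewed as a set of clauses. Deciding whether $\Phi$ is true is $\Pi_2^{\mathsf P}$-complete [16]. For $Y=\emptyset$ it is the $\mathsf{NP}$-complete satisfiability problem [2]. We assume that $\varphi$ contains a unit clause $\{t\}$ with $t\in Z$. Adding such a clause on a fresh variable does not change the truth of $\Phi$.

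An *assignment* is a set of literals over $Y\cup Z$ with no complementary pair. It is

- *total* if it contains a literal of each variable;
- *satisfying* if it meets each clause;
- a *$Y$-assignment* if all its literals are over $Y$.

Every satisfying assignment contains $t$ and extends to a total one. Moreover, $\Phi$ is true iff every $Y$-assignment is contained in a satisfying assignment.

## 3 Complexity Results

The following is the main result of [11], stated there as Table 2.

**Theorem.** *The complexity of reasoning in finite bipolar ABA frameworks is as follows, where "-c" means complete and the last column assumes $\mathsf P\ne\mathsf{NP}$.*

| $\sigma$ | **EX** | **NE** | **VER** | **CA** | **SA** | **EE** |
|---|---|---|---|---|---|---|
| adm | always yes | NP-c | in P | NP-c | always no | nOP |
| prf | always yes | NP-c | coNP-c | NP-c | $\Pi_2^{\mathsf P}$-c | nOP |
| set-stb | NP-c | NP-c | in P | NP-c | coNP-c | nOP |

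We prove the two lemmas first, and then read off verification, existence, acceptance and enumeration.

### 3.1 Prerequisite Results

The upper bounds rest on the set

$$U(E)=\{\alpha\in\mathcal A : E\text{ does not attack }Cl(\alpha)\}.$$

**Lemma 1.** *Let $E\subseteq\mathcal A$ in a bipolar ABA framework. Then $U(E)$ is the largest closed set that $E$ does not attack. Consequently:*

*(a) $E$ defends itself iff $U(E)$ does not attack $E$;*

*(b) $E$ is set-stable iff $E=U(E)$.*

*Proof.* Closure is reachability, so a union of closed sets is closed. The union of all closed sets not attacked by $E$ is therefore the largest such set. An assumption $\alpha$ lies in this union iff $E$ does not attack $Cl(\alpha)$, the smallest closed set containing $\alpha$. Hence the union is $U(E)$.

(a) Defence fails iff some closed set not attacked by $E$ attacks $E$. If one of these sets attacks $E$, then so does the largest.

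(b) If $E$ is closed and conflict-free, then $E\subseteq U(E)$, and the remaining condition of set-stability says that $U(E)\subseteq E$. Conversely, if $E=U(E)$, then $E$ is closed and not attacked by $E$, and the remaining condition holds. ∎

The lower bounds rest on the following construction.

**Definition.** For $\Phi=\forall Y\,\exists Z\,\varphi$, the assumptions of $\mathcal F_\Phi$ are the literals over $Y\cup Z$ and the clauses of $\varphi$, a unit clause being distinct from its literal. Each assumption has its own fresh contrary, and there are no other sentences. There is one rule $\overline\beta\leftarrow\alpha$ for each of the following attacks of $\alpha$ on $\beta$:

- **a literal attacks its negation and every clause containing it;**
- **a clause attacks itself and every literal over $Z$.**

This framework is bipolar and computable in polynomial time. No rule has an assumption as its head. Hence $\mathcal F_\Phi$ is flat, the listed attacks are the only ones between assumptions, and a set derives an assumption iff it contains it. Since singletons are closed, a set defends itself iff it attacks every assumption that attacks it.

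**Lemma 2.** *In $\mathcal F_\Phi$:*

*(a) the admissible extensions are the $Y$-assignments and the satisfying assignments;*

*(b) the set-stable extensions are the total satisfying assignments.*

*Proof.* The conflict-free sets are exactly the assignments. An assignment $E$ attacks a literal iff it contains its negation, and attacks a clause iff it meets it.

(a) A literal that attacks $E$ is the negation of a member of $E$, so $E$ attacks it back. Only the clauses remain. If $E$ is a $Y$-assignment, no clause attacks it. Otherwise every clause attacks it, so $E$ is admissible iff it is satisfying.

(b) An assignment attacks all literals outside it iff it is total, and attacks all clauses iff it is satisfying. ∎

When $Y=\emptyset$, the only $Y$-assignment is $\emptyset$. A total satisfying assignment is also preferred, because no assignment properly contains it. So for $Y=\emptyset$, Lemma 2 gives:

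> **(∗)** If $\varphi$ is satisfiable, then under each of the three semantics $\mathcal F_\Phi$ has an extension containing $t$. If $\varphi$ is unsatisfiable, then $\emptyset$ is the only admissible and the only preferred extension, and there is no set-stable extension.

### 3.2 Verification

**Proposition 1.** *$\mathbf{VER}_{\rm adm}$ and $\mathbf{VER}_{\text{set-stb}}$ are decidable in linear time. $\mathbf{VER}_{\rm prf}$ is $\mathsf{coNP}$-complete.*

*Proof.* Search the rule graph three times.

1. Search forwards from $E$. This shows whether $E$ is closed and conflict-free, and which assumptions it attacks.
2. Search backwards from the attacked assumptions. The assumptions not reached form $U(E)$.
3. Search forwards from $U(E)$. This shows whether $U(E)$ attacks $E$.

By Lemma 1, these searches decide admissibility and set-stability.

A set is not preferred iff it is not admissible or has an admissible proper superset, which is an $\mathsf{NP}$ condition. For hardness, (∗) shows that $\emptyset$ is preferred iff $\varphi$ is unsatisfiable. ∎

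### 3.3 Existence and Acceptance

Since $\emptyset$ is admissible and derives nothing, the answer to $\mathbf{EX}_{\rm adm}$ and $\mathbf{EX}_{\rm prf}$ is always yes, and the answer to $\mathbf{SA}_{\rm adm}$ is always no.

**Proposition 2.** *$\mathbf{EX}_{\text{set-stb}}$ is $\mathsf{NP}$-complete, and so are $\mathbf{NE}_\sigma$ and $\mathbf{CA}_\sigma$ for all three semantics.*

*Proof.* For adm and set-stb, guess a set and verify it by Proposition 1. Where required, also check that it is non-empty or derives the query. Both properties pass to supersets, so the answers for prf are those for adm.

By (∗), with query $t$, each of these problems has answer yes iff $\varphi$ is satisfiable. ∎

**Proposition 3.** *$\mathbf{SA}_{\text{set-stb}}$ is $\mathsf{coNP}$-complete and $\mathbf{SA}_{\rm prf}$ is $\Pi_2^{\mathsf P}$-complete.*

*Proof.* A negative answer is witnessed by an extension that does not derive the query. By Proposition 1, the witness can be checked in polynomial time for set-stb, and with an $\mathsf{NP}$ oracle for prf. This proves membership.

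By (∗), all set-stable extensions contain $\neg t$ iff $\varphi$ is unsatisfiable, in which case they do so vacuously. This proves $\mathsf{coNP}$-hardness.

Now let $Y$ be arbitrary. By Lemma 2(a), an admissible set contains $t$ iff it is satisfying. If $\Phi$ is true, every admissible set is contained in a satisfying assignment, which is itself admissible. So every preferred extension is satisfying and contains $t$. If $\Phi$ is false, some $Y$-assignment is contained in no satisfying assignment. It is admissible, and any preferred extension containing it omits $t$. Thus $t$ is sceptically accepted iff $\Phi$ is true. ∎

### 3.4 Extension Enumeration

**Proposition 4.** *If $\mathsf P\neq\mathsf{NP}$, then $\mathbf{EE}_\sigma$ is in $\mathsf{nOP}$ for all three semantics.*

*Proof.* Suppose that an algorithm lists the $k$ extensions of any framework of size $n$ within $p(n+k)$ steps, for a non-decreasing polynomial $p$. Run it for $p(n+1)$ steps on $\mathcal F_\Phi$, where $Y=\emptyset$ and $n$ is the size of $\mathcal F_\Phi$.

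If $\varphi$ is unsatisfiable, then $k\le1$ by (∗), and the algorithm halts without listing a non-empty set. If $\varphi$ is satisfiable, it either has not halted or has listed a set containing $t$. This decides satisfiability in polynomial time. ∎

The theorem is proved.

## 4 Related Work

The classification is due to Karamlou, Čyras and Toni [11]. They obtain it through twelve propositions and two lemmas, on top of the lower bounds for AFs. One step there needs repair. The procedure for $\mathbf{VER}_{\rm adm}$, as printed, rejects $E$ when an attacker $\beta$ is not itself attacked, although an attack on $Cl(\beta)$ suffices. For instance, take assumptions $a,b,c$ with distinct fresh contraries, and rules

$$\overline a\leftarrow b,\qquad c\leftarrow b,\qquad \overline c\leftarrow a.$$

Then $\{a\}$ is admissible but does not attack its attacker $b$. The classification is unaffected, as Proposition 1 shows.

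Ulbricht, Potyka, Rapberger and Toni [15, Lemma 3.4] give the correct criterion for bipolar argumentation frameworks with closed extensions: the closure of each attacker must be attacked. They also obtain complexity results for those frameworks. Lehtonen et al. [14] transfer upper bounds from this setting to atomic and additive ABA, both of which include bipolar ABA. Lemma 1(a) is that criterion expressed through a single set. It also extends the test for flat ABA that uses the set of all unattacked assumptions, as in Dimopoulos, Nebel and Toni [4]. Working with $U(E)$ avoids an instantiation and covers set-stable semantics in the same step.

The ingredients of $\mathcal F_\Phi$ have precedents in abstract argumentation. Mutually attacking literals that attack their clauses form the standard translation, which goes back to Dimopoulos and Torres [5]. Making the existential literals depend on the truth of the formula is the idea behind the $\Pi_2^{\mathsf P}$-hardness theorem of Dunne and Bench-Capon [7]; see [9, 10] for shorter versions. Self-attacking arguments that stand for clauses appear in the realisability constructions of Dunne, Dvořák, Linsbichler and Woltran [8].

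The reductions in [9, 10] route the attacks of the clauses through an argument for the whole formula, and add further arguments according to the problem. Combining the ingredients above makes these intermediaries unnecessary. All admissible sets can then be described in one line, and nothing has to be rebuilt when the problem changes.

The enumeration lower bounds for AFs are due to Kröll, Pichler and Woltran [12], and [11] imports them through the problem MANYSOL. Proposition 4 instead applies the classical device of stopping an enumeration algorithm after polynomially many steps (see, e.g., [13]) to the framework already used for the decision problems.

## 5 Conclusions and Future Work

We proved the complexity classification of finite bipolar ABA from one set, $U(E)$, and one framework, $\mathcal F_\Phi$. As $\mathcal F_\Phi$ is just an attack graph, the argument also reproves the corresponding lower bounds for AFs, with stable in place of set-stable semantics. The backtracking algorithms and the implementation of [11] are separate contributions, which we have not revisited.

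The key property behind Lemma 1 is that unions of closed sets are closed. This can fail when rules have several premises. It would be interesting to find wider classes of ABA frameworks in which a few efficiently computable sets can take the place of $U(E)$.
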